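# FINITE SYSTEMS OF EQUILIBRIUM PROBLEMS BEYOND MONOTONICITY: EXISTENCE AND LEVITIN–POLYAK WELL-POSEDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems of strong equilibrium problems on compact convex subsets of locally convex spaces, such as weakly compact convex subsets of Banach spaces. The scalarized bifunctions vanish on the diagonal and are lower semicontinuous and explicitly quasiconvex in the second argument. In the first argument they need only be upper semicontinuous on polytopes. We prove that the solution set is nonempty and compact under a two-point sign condition, which holds for monotone, block $P$ and block column sufficient systems. Consequently, uniqueness implies existence for games with finitely many players in Banach spaces and continuous costs that are convex in each player's own strategy. If there is at most one equilibrium on each product of segments, then there is exactly one on each product of nonempty weakly compact convex sets. We also consider norm continuous finite systems of variational inequalities on weakly compact convex sets, with a $\sigma$-compact parameter space. A generic separable Lipschitz convex perturbation makes such a system Levitin–Polyak well-posed at all parameters if and only if the system has the block $P_0$ property.

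*Mathematics Subject Classification:* 49J40, 49K40, 90C33, 47H05, 91A10.

*Key words and phrases:* System of strong equilibrium problems, Pareto pseudomonotonicity, $P$-function, Minty lemma, Nash equilibrium, Levitin–Polyak well-posedness.

## 1. INTRODUCTION

Systems of equilibrium problems extend the model of Blum and Oettli [4] to several interacting agents, and include Nash games and variational inequalities over product sets. Their well-posedness was studied by Hu, Fang, Huang and Wong [15] and by Peng and Wu [23]. Chen and Liou [7] considered existence and Levitin–Polyak well-posedness for parametric strong quasi-equilibrium systems in normed spaces. A central concern of this literature is how existence, uniqueness and well-posedness are related. In infinite dimensions, boundedness no longer supplies convergent subsequences, and even existence can fail. For example, let $g$ be a continuous self-map of the closed unit ball of $\ell^2$ without fixed points [17]. The game on this ball with costs $\|x_1-g(x_2)\|^2$ and $\|x_2-x_1\|^2$ has no equilibrium.

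For a single problem, the classical remedy is monotonicity. The theorems of Minty [20], Browder [6] and Hartman and Stampacchia [14] need continuity only on finite dimensional sets. The same is true of their pseudomonotone versions [3, 5]. For systems, the general infinite dimensional results known to us use one of three further hypotheses:

- a continuity property for the topology in which the strategy sets are compact, possibly in the form of Brézis pseudomonotonicity [1, 2];
- generalized monotonicity of a sum with fixed weights, as in Konnov [19];
- a contraction estimate.

In finite dimensions, however, the natural uniqueness conditions on product sets are of another kind. They are the $P$ property [13, 21, 22] and its relatives, column sufficiency [8] and the $P_0$ property [10, 11]. The $P$ property requires, for each pair of points, a strict monotonicity inequality for only one player, who may change with the pair. The existence theory in [11] rests on Brouwer's degree. Minty's limiting argument cannot replace it, because for a $P$-system a weak limit of approximate solutions need not be a solution (Example 4.6).

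The purpose of this paper is to show that these conditions nevertheless suffice in infinite dimensions. Theorem 3.4 gives existence and compactness of the solution set under a sign condition that we call Pareto pseudomonotonicity. Besides the usual assumptions on the second argument, it requires only upper semicontinuity on polytopes. It yields a "uniqueness implies existence" theorem for convex games (Corollary 3.5). It also extends the Moré–Pang theorem on uniform $P$-functions to reflexive spaces (Corollary 3.6). We then use it to identify the $P_0$ property as the exact condition for generic Levitin–Polyak well-posedness of norm continuous systems of variational inequalities on weakly compact convex sets, under separable convex perturbations (Theorem 4.5).

The existence proof applies Minty's argument to one player at a time, while the other players solve their problems exactly. Their response may be discontinuous. The missing continuity is supplied by an induction on the number of players whose strategy sets are not polytopes. Successive elimination of variables is an old idea, used for $P$-functions [13] and for nonexpansive maps on products [18]. Regularization of $P_0$ problems in finite dimensions is studied in [10, 11], and our category argument follows the scheme of [9, 16]. All systems below are finite. State-dependent constraints are treated only through special case (3) of Section 2 and Corollary 3.7.

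## 2. PRELIMINARIES

Let $I=\{1,\dots,N\}$. For $i\in I$, let $K_i$ be a nonempty convex subset of a real Hausdorff locally convex space $X_i$, and put $X=\prod_i X_i$ and $K=\prod_i K_i$. A *polytope* is the convex hull of a nonempty finite set. A *box* is a product $B=\prod_i B_i$ of nonempty convex sets $B_i\subseteq K_i$. Segments are closed and may be single points, unless they are called open.

Let $Z_i$ be a topological vector space. For $x\in K$, let $C_i(x)\neq Z_i$ be a closed convex cone in $Z_i$, and let $e_i(x)\in\operatorname{int}C_i(x)$. Let $\Theta_i:K\times K_i\to 2^{Z_i}$ have nonempty compact values. The *system of strong equilibrium problems* (SSEP) on a box $B$ is to find $x\in B$ such that
$$\Theta_i(x,z)\subseteq C_i(x),\qquad \forall z\in B_i,\ \forall i\in I.$$
Its solution set is denoted by $S(B)$.

We use the usual nonlinear scalarization
$$f_i(x,z)=\max\{t\in\mathbb R:\Theta_i(x,z)-te_i(x)\subseteq C_i(x)\}.$$
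The set on the right is nonempty by compactness of $\Theta_i(x,z)$. It is closed, and it is bounded above because $C_i(x)\ne Z_i$. Thus $f_i$ is real valued, and
$$\Theta_i(x,z)+\epsilon e_i(x)\subseteq C_i(x)\iff f_i(x,z)\ge-\epsilon. \tag{2.1}$$
In particular,
$$S(B)=\{x\in B: f_i(x,z)\ge0\ \text{ for all } z\in B_i,\ i\in I\}.$$
All hypotheses will be stated in terms of the $f_i$.

We record three special cases.

(1) If $Z_i=\mathbb R$, $C_i(x)=[0,\infty)$, $e_i(x)=1$ and $\Theta_i$ is single valued, then $f_i=\Theta_i$. Hence every finite system of scalar equilibrium problems is included.

(2) If $F_i:K\to X_i^*$ and $f_i(x,z)=\langle F_i(x),z-x_i\rangle$, we obtain the system of variational inequalities (SVI) for $F=(F_i)$.

(3) Consider a quasi-equilibrium system with bifunctions $g_i$ and moving sets $c_i(x)+K_i$. Suppose that $x\mapsto x-c(x)$ is a bijection of $X$ with inverse $\xi$. Then its solution set is $\xi(S(K))$, where $f_i(u,v)=g_i(\xi(u),c_i(\xi(u))+v)$.

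**Definition 2.1.** A real function $h$ on a convex set is *explicitly quasiconvex* if it is quasiconvex and, whenever $h(u)<h(v)$, we have $h<h(v)$ on the open segment between $u$ and $v$.

Convex functions are explicitly quasiconvex. We shall use the following assumptions, for all $i\in I$.

**(H1)** For each $x\in K$, the function $f_i(x,\cdot)$ is lower semicontinuous and explicitly quasiconvex, and $f_i(x,x_i)=0$.

**(H2)** For each $z\in K_i$, the restriction of $f_i(\cdot,z)$ to every polytope in $K$ is upper semicontinuous.

**Definition 2.2.** The system is *Pareto pseudomonotone* if, whenever $x,y\in K$ satisfy
$$f_i(x,y_i)\ge0\quad\text{and}\quad f_i(y,x_i)\ge0,\qquad\forall i\in I, \tag{2.2}$$
all the inequalities in (2.2) are equalities. It is *strictly Pareto pseudomonotone* if (2.2) implies $x=y$.

Under (H1), the strict property implies the non-strict one. Put
$$a_i(x,y)=-f_i(x,y_i)-f_i(y,x_i).$$
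For (SVI), this is $\langle F_i(x)-F_i(y),x_i-y_i\rangle$.

**Definition 2.3** (cf. [8, 11]). The system is

(i) a *$P$-system* if for all $x\ne y$ there is $i$ with $a_i(x,y)>0$;

(ii) *column sufficient* if $a_i(x,y)\le0$ for all $i$ implies $a_i(x,y)=0$ for all $i$;

(iii) a *$P_0$-system* if for all $x\ne y$ there is $i$ with $x_i\ne y_i$ and $a_i(x,y)\ge0$.

**Remark 2.4.** Condition (2.2) gives $a_i(x,y)\le0$ for all $i$. Hence $P$-systems are strictly Pareto pseudomonotone, and column sufficient systems are Pareto pseudomonotone.

The system is also Pareto pseudomonotone if there are weights $\alpha_i,\beta_i>0$ such that, for all $x,y\in K$,
$$\sum_i\alpha_if_i(x,y_i)\ge0\ \Longrightarrow\ \sum_i\beta_if_i(y,x_i)\le0. \tag{2.3}$$
This covers monotone systems and the weighted conditions in the spirit of [19]. For $N=1$, Pareto pseudomonotonicity is ordinary pseudomonotonicity.

**Definition 2.5.** A convex function $\varphi$ on a convex subset $H$ of a Banach space is *locally uniformly convex* if, for $v,v^n\in H$,
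$$\tfrac12\varphi(v^n)+\tfrac12\varphi(v)-\varphi\big(\tfrac12(v^n+v)\big)\to0\ \Longrightarrow\ \|v^n-v\|\to0.$$

Such a function is strictly convex. It remains locally uniformly convex when multiplied by a positive number or added to a convex function.

**Facts 2.6** ([24]). The closed linear span of a weakly compact convex subset $H$ of a Banach space has an equivalent locally uniformly rotund norm. The square of this norm is Lipschitz and locally uniformly convex on $H$.

## 3. EXISTENCE OF SOLUTIONS TO (SSEP)

We first state two standard lemmas. The second is a case of the theorem of Gale and Mas-Colell [12].

**Lemma 3.1.** *Let $h$ be explicitly quasiconvex on a convex set $D$, and let $a\in D$ satisfy $h(a)=0$. Suppose that for every $z\in D$ there is $t\in(0,1)$ with $h(a+t(z-a))\ge0$. Then $h\ge0$ on $D$.*

*Proof.* If $h(z)<0=h(a)$, then $h<0$ on the whole open segment between $a$ and $z$, contrary to the assumption. ∎

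**Lemma 3.2.** *Assume (H1) and (H2). If all factors of a box $B$ are polytopes, then $S(B)$ is nonempty and compact.*

*Proof.* By (H2), the sets $U_{i,z}=\{x\in B:f_i(x,z)<0\}$, with $i\in I$ and $z\in B_i$, are open in $B$. The set $S(B)$ is the complement of their union, so it is compact.

Suppose that $S(B)$ is empty. Choose a finite subcover $U_{i_k,z_k}$ of $B$ and a subordinate continuous partition of unity $(\beta_k)$. The formula
$$\Phi_i(x)=x_i+\sum_{k:\,i_k=i}\beta_k(x)(z_k-x_i)$$
defines a continuous self-map of $B$. By Brouwer's theorem it has a fixed point $x$. Choose $i$ with $\sum_{k:\,i_k=i}\beta_k(x)>0$. Then $x_i$ is a convex combination of points $z_k$ with $f_i(x,z_k)<0$. Quasiconvexity gives $f_i(x,x_i)<0$, contradicting (H1). ∎

Next we single out the first player. For a box $D=D_1\times D'$, where $D'=\prod_{j\ge2}D_j$, put
$$R(D)=\{y\in D:f_j(y,z)\ge0\ \text{ for all }z\in D_j,\ j\ge2\},$$
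$$M(D)=\{a\in D_1:f_1(y,a)\le0\ \text{ for all }y\in R(D)\}.$$
Thus $R(D)$ consists of the profiles at which all the other players are in equilibrium, and $M(D)$ is the first player's Minty set relative to these profiles.

**Lemma 3.3.** *Assume (H1), and let the system be Pareto pseudomonotone. Let $D=D_1\times D'$ be a box with $D_1$ compact. Suppose that $S(P\times D')$ is nonempty and compact for every polytope $P\subseteq D_1$. Then:*

(i) *$M(D)$ is nonempty, compact and convex;*

(ii) *$M(D)=\{x_1:x\in S(D)\}$;*

(iii) *for each $a\in M(D)$, the section $\{x\in S(D):x_1=a\}$ is compact.*

*Proof.* We claim that, for every nonempty convex set $Q\subseteq D_1$,
$$x\in S(Q\times D'),\quad y\in R(D),\quad y_1\in Q\quad\Longrightarrow\quad f_1(y,x_1)\le0. \tag{3.1}$$
Indeed, $f_i(x,y_i)\ge0$ for all $i$, and $f_j(y,x_j)\ge0$ for $j\ge2$. If $f_1(y,x_1)>0$, then (2.2) holds with a strict inequality, which is excluded.

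By (H1), each set $M_y=\{a\in D_1:f_1(y,a)\le0\}$ is compact and convex. Given $y^1,\dots,y^k\in R(D)$, choose a polytope $P\subseteq D_1$ containing their first coordinates, and choose $x\in S(P\times D')$. By (3.1), $x_1$ lies in $M_{y^1},\dots,M_{y^k}$. The finite intersection property proves (i).

Taking $Q=D_1$ in (3.1) shows that $x_1\in M(D)$ for every $x\in S(D)$.

Now fix $a\in M(D)$ and a polytope $P$ with $a\in P\subseteq D_1$. For $t\in(0,1)$, put $P_t=a+t(P-a)$ and choose $x^t\in S(P_t\times D')$. Since $x^t\in R(D)$, we have $f_1(x^t,a)\le0$. Since $a\in P_t$, the reverse inequality also holds. Therefore
$$f_1(x^t,a)=0\quad\text{and}\quad f_1(x^t,a+t(z-a))\ge0,\qquad\forall z\in P.$$
By Lemma 3.1, $f_1(x^t,\cdot)\ge0$ on all of $P$. Hence every $x^t$ lies in the compact set $S(P\times D')$. The projection of this set on $X_1$ is closed, and $x_1^t\to a$ as $t\to0$. It follows that
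$$Z_P=\{x\in S(P\times D'):x_1=a\}$$
is nonempty and compact.

The polytopes $P$ with $a\in P\subseteq D_1$ are directed by inclusion and cover $D_1$. Moreover, $Z_P$ decreases as $P$ increases. Consequently
$$\{x\in S(D):x_1=a\}=\bigcap_P Z_P$$
is nonempty and compact. This proves (ii) and (iii). ∎

**Theorem 3.4.** *Let $K_1,\dots,K_N$ be nonempty compact convex subsets of Hausdorff locally convex spaces. Assume (H1) and (H2), and let the system be Pareto pseudomonotone. Then $S(K)$ is nonempty and compact, and its projection on each $X_i$ is convex. If the system is strictly Pareto pseudomonotone, then $S(K)$ is a singleton.*

*Proof.* We prove the following statement by induction on $m$.

$(A_m)$ *If $B$ is a box with compact factors, at most $m$ of which are not polytopes, then $S(B)$ is nonempty and compact.*

Statement $(A_0)$ is Lemma 3.2. Assume $(A_m)$, and let $B$ be a compact box with exactly $m+1$ factors that are not polytopes. After renumbering, $B_1$ is one of them. By $(A_m)$, Lemma 3.3 applies to $B$. Thus $S(B)$ is nonempty, and each of its sections over a point of $B_1$ is compact. It remains to show that $S(B)$ is closed.

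Let $w$ belong to the closure of $S(B)$. For $j\ge2$, let
$$V_j=\{z\in X_j:|\ell(z-w_j)|\le1\ \text{ for all }\ell\in L_j\},$$
where $L_j\subseteq X_j^*$ is an arbitrary finite set. Put $D_1=B_1$ and $D_j=B_j\cap V_j$ for $j\ge2$. Each $D_j$ is nonempty, compact and convex, and it is a polytope whenever $B_j$ is. By $(A_m)$, Lemma 3.3 therefore applies to the box $D$ as well.

The set
$$U=\{x\in X:|\ell(x_j-w_j)|<1\ \text{ for all }\ell\in L_j,\ j\ge2\}$$
is an open neighborhood of $w$. Hence $w$ is in the closure of $S(B)\cap U$. Clearly $S(B)\cap U\subseteq S(D)$. By Lemma 3.3(i) and (ii), the projection of $S(D)$ on $X_1$ is closed. So there is
$$y\in S(D)\quad\text{with}\quad y_1=w_1.$$

We show that $y\in S(B)$. Choose $x\in S(B)\cap U$. Both $x$ and $y$ lie in $S(D)$, so they satisfy (2.2). Pareto pseudomonotonicity gives $f_j(y,x_j)=0$ for all $j$. Let $j\ge2$ and $z\in B_j$. Since $x\in U$, the point $x_j+t(z-x_j)$ lies in $D_j$ for small $t>0$, and $f_j(y,\cdot)$ is nonnegative there. By Lemma 3.1, $f_j(y,\cdot)\ge0$ on $B_j$. For $j=1$ the same holds because $D_1=B_1$. Thus $y\in S(B)$.

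Since the sets $L_j$ were arbitrary, the section $\{y\in S(B):y_1=w_1\}$ meets every weak neighborhood of $w$. This section is compact, hence weakly closed, so it contains $w$. This proves $(A_{m+1})$.

Statement $(A_N)$ shows that $S(K)$ is nonempty and compact. It also allows us to apply Lemma 3.3 to $K$ with any player in the first position, so all the projections are convex. Finally, any two solutions satisfy (2.2), which gives uniqueness in the strict case. ∎

In the rest of the paper the $X_i$ are Banach spaces, $X$ carries the maximum norm, and Theorem 3.4 is applied with the weak topologies. On polytopes the weak and norm topologies coincide.

**Corollary 3.5.** *Let $K_i\subseteq X_i$ be nonempty, weakly compact and convex. Let the costs $\theta_i:X\to\mathbb R$ be convex and norm continuous in $x_i$, and continuous on finite dimensional subspaces of $X$. Suppose that the restriction of the game to each product of segments in $K$ has at most one Nash equilibrium. Then the game has exactly one Nash equilibrium on $K$.*

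*Proof.* Let $f_i(x,z)$ be the directional derivative
$$f_i(x,z)=\inf_{0<t\le1}\frac{\theta_i(x_i+t(z-x_i),x_{-i})-\theta_i(x)}{t}.$$
It is convex and norm continuous in $z$, hence weakly lower semicontinuous, and it vanishes at $z=x_i$. On a polytope it is an infimum of continuous functions of $x$. Thus (H1) and (H2) hold. By convexity, $S(B)$ is the set of Nash equilibria on $B$, for every box $B$.

Suppose that $x,y$ satisfy (2.2). By positive homogeneity of directional derivatives, both are equilibria on $\prod_i[x_i,y_i]$, so $x=y$. Theorem 3.4 applies. ∎

**Corollary 3.6.** *Let $K_i\subseteq X_i$ be nonempty, closed and convex, and let each $F_i:K\to X_i^*$ be weak\* continuous on polytopes.*

(i) *If the $K_i$ are weakly compact and (SVI) is column sufficient, then its solution set is nonempty and weakly compact. For a $P$-system it is a singleton.*

(ii) *Let the $X_i$ be reflexive and let $\mu>0$. Suppose that for all $x\ne y$ in $K$ there is $i$ with*
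$$x_i\ne y_i\quad\text{and}\quad\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge\mu\|x_i-y_i\|^2. \tag{3.2}$$
*Then (SVI) has exactly one solution. If $K=X$, then $F$ is a bijection of $X$ onto $X^*$.*

*Proof.* Part (i) follows from Theorem 3.4 and Remark 2.4.

In (ii), uniqueness follows from Remark 2.4. We prove existence by induction on the number of unbounded factors, starting from (i). Let $K_1$ be unbounded and fix $a\in K_1$. For $r\ge0$, the induction hypothesis gives a solution $x^r$ of the system in which $K_1$ is replaced by $\{z\in K_1:\|z-a\|\le r\}$.

We have $a_j(x^r,x^0)\le0$ for $j\ge2$. So if $x^r\ne x^0$, the index in (3.2) is $1$. In either case,
$$\mu\|x_1^r-a\|^2\le\langle F_1(x^r)-F_1(x^0),x_1^r-a\rangle\le\|F_1(x^0)\|\,\|x_1^r-a\|.$$
For $r>\|F_1(x^0)\|/\mu$ the added constraint is inactive, and $x^r\in S(K)$ by Lemma 3.1. For the last assertion, apply the result to $F-q$ for each $q\in X^*$. ∎

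**Corollary 3.7.** *Let the $K_i$ be nonempty bounded closed convex subsets of Hilbert spaces, and let $\Phi:K\to K$ be weakly continuous on polytopes. Suppose that for all $x\ne y$ there is $i$ with*
$$\langle\Phi_i(x)-\Phi_i(y),x_i-y_i\rangle<\|x_i-y_i\|^2.$$
*Then $\Phi$ has exactly one fixed point.*

*Proof.* The map $F(x)=x-\Phi(x)$ defines a $P$-system. Testing with $z=\Phi_i(x)$ shows that its solutions are exactly the fixed points of $\Phi$. Apply Corollary 3.6(i). ∎

For instance, $\Phi_i(x)$ may be the projection of $x_i-G_i(x)$ onto a nonempty closed convex set $\Gamma_i(x)\subseteq K_i$. The fixed points are then the solutions of the system of quasi-variational inequalities with data $G_i$ and $\Gamma_i$.

**Example 3.8.** Let $A_i:X_i\to X_i^*$ be continuous and monotone, let $E_i:X_i\to[0,\infty)$ be convex and of class $C^1$, and write $E(x)=(E_i(x_i))_i$. Let $\pi:\mathbb R_+^N\to\mathbb R_+^N$ be a continuous $P$-function, that is,
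$$\max_i\,(\pi_i(s)-\pi_i(t))(s_i-t_i)>0\qquad\text{for }s\ne t.$$
Put
$$F_i(x)=A_i(x_i)+\pi_i(E(x))E_i'(x_i).$$
When the $E_i$ are Dirichlet energies, this is a coupling of Kirchhoff type, and $E$ is not weakly continuous. Convexity of $E_i$ gives
$$a_i(x,y)\ge\big(\pi_i(E(x))-\pi_i(E(y))\big)\big(E_i(x_i)-E_i(y_i)\big).$$
If all $a_i(x,y)\le0$, then $E(x)=E(y)$, and hence all $a_i(x,y)=0$. So the system is column sufficient, and Corollary 3.6(i) applies.

**Remark 3.9.** (i) Definition 2.2 cannot be weakened to require equality for only one player. To see this, take $F_1(x)=x_1-g(x_1)$, with $g$ as in the introduction, and $F_2=0$. This system has no solution.

(ii) The quasiconvexity of $f_i$ cannot be replaced by cone convexity of $\Theta_i$, the type of assumption used in [7, Theorem 3.1]. Take $N=1$, $K=[0,1]$, $C=\mathbb R_+^2$, $e=(1,1)$ and $\Theta(x,z)=\{(z-x,x-z)\}$. Then $\Theta$ is affine, and $f(x,z)=-|z-x|$ is strictly Pareto pseudomonotone, but there is no solution.

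## 4. LEVITIN–POLYAK WELL-POSEDNESS FOR PARAMETRIC SYSTEMS

In this section $H_i\subseteq X_i$ is nonempty, weakly compact and convex, $H=\prod_iH_i$, and $(\Lambda,d)$ is a metric space. Constraint mappings $\Gamma_i:\Lambda\to2^{H_i}$ are called *admissible* if they have nonempty closed convex values and are continuous for the Hausdorff metric. All convergence in $X$ is in norm unless stated otherwise.

We assume that the functions $f_i:H\times H_i\times\Lambda\to\mathbb R$ satisfy:

**(C1)** $f_i(x,\cdot,p)$ is convex and Lipschitz, and $f_i(x,x_i,p)=0$;

**(C2)** $\sup_{z\in H_i}|f_i(x^n,z,p^n)-f_i(x,z,p)|\to0$ whenever $(x^n,p^n)\to(x,p)$.

Let $\mathcal C$ be the set of tuples $\varphi=(\varphi_i)$ of Lipschitz convex functions $\varphi_i:H_i\to\mathbb R$. It is a complete metric space for the distance induced by
$$\|\varphi\|=\max_i\Big(\sup_{H_i}|\varphi_i|+\operatorname{Lip}\varphi_i\Big).$$
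Let $\mathcal C_{\rm luc}$ consist of the tuples all of whose components are locally uniformly convex. By Facts 2.6, $\mathcal C_{\rm luc}$ is dense in $\mathcal C$.

For admissible $\Gamma_i$ and $\varphi\in\mathcal C$, the parametric mixed system $(\mathrm{SP})_\varphi$ at $p\in\Lambda$ is to find $x\in\prod_i\Gamma_i(p)$ such that
$$f_i(x,z,p)+\varphi_i(z)-\varphi_i(x_i)\ge0,\qquad\forall z\in\Gamma_i(p),\ \forall i\in I.$$
By (2.1), for a strong system this amounts to adding $(\varphi_i(z)-\varphi_i(x_i))e_i(x)$ to $\Theta_i$.

**Definition 4.1** (cf. [7]). A point $x\in H$ is an *$\epsilon$-solution* at $p$ if, for every $i$,
$$\operatorname{dist}(x_i,\Gamma_i(p))\le\epsilon\quad\text{and}\quad f_i(x,z,p)+\varphi_i(z)-\varphi_i(x_i)\ge-\epsilon,\quad\forall z\in\Gamma_i(p).$$
A sequence $(x^n)$ is *L-P approximating* at $p$ if $x^n$ is an $\epsilon_n$-solution at $p^n$, for some $\epsilon_n\to0$ and $p^n\to p$.

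The system is *L-P well-posed at $p$* if it has a unique solution at $p$ and every L-P approximating sequence at $p$ converges to it. It is *L-P well-posed* if this holds at every $p\in\Lambda$.

Let $\Omega_p^\varphi(\epsilon)$ be the set of points that are $\epsilon$-solutions at some $q$ with $d(q,p)\le\epsilon$. These sets increase with $\epsilon$. Directly from the definition,
$$d(p,q)\le\epsilon,\quad\|\varphi-\psi\|\le\epsilon\quad\Longrightarrow\quad\Omega_q^\psi(\epsilon)\subseteq\Omega_p^\varphi(3\epsilon). \tag{4.1}$$

We need the usual diameter criterion; compare [7, Theorem 4.4].

**Lemma 4.2.** *Under (C1) and (C2), with admissible constraints, $(\mathrm{SP})_\varphi$ is L-P well-posed at $p$ if and only if $\Omega_p^\varphi(\epsilon)\ne\emptyset$ for all $\epsilon>0$ and $\operatorname{diam}\Omega_p^\varphi(\epsilon)\to0$ as $\epsilon\to0$.*

*Proof.* A solution at $p$ lies in all the sets $\Omega_p^\varphi(\epsilon)$, and every sequence $x^n\in\Omega_p^\varphi(1/n)$ is L-P approximating. This gives necessity.

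Conversely, choose $x^n\in\Omega_p^\varphi(1/n)$, with corresponding parameters $p^n\to p$. This is a Cauchy sequence, with a limit $x\in H$. By admissibility, $x_i\in\Gamma_i(p)$, and every $z\in\Gamma_i(p)$ is the limit of points $z^n\in\Gamma_i(p^n)$. By (C1) and (C2), $f_i(x^n,z^n,p^n)\to f_i(x,z,p)$. Hence $x$ is a solution at $p$.

Every solution at $p$ lies in each $\Omega_p^\varphi(\epsilon)$, and so does a tail of every L-P approximating sequence. The diameter condition therefore gives uniqueness and convergence. ∎

**Theorem 4.3.** *Assume (C1) and (C2), and let $(f_i(\cdot,\cdot,p))_i$ be a $P_0$-system on $H$ for each $p\in\Lambda$. Then $(\mathrm{SP})_\varphi$ is L-P well-posed for all admissible constraints and all $\varphi\in\mathcal C_{\rm luc}$.*

*Proof.* Fix $p$. We first prove existence. On $K=\prod_i\Gamma_i(p)$, define
$$g_i(x,z)=f_i(x,z,p)+2\varphi_i\big(\tfrac12(x_i+z)\big)-2\varphi_i(x_i).$$
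These functions satisfy (H1) and (H2) for the weak topologies. Let $x\ne y$, and let $i$ be an index given by the $P_0$ property. Strict convexity of $\varphi_i$ yields
$$g_i(x,y_i)+g_i(y,x_i)\le4\varphi_i\big(\tfrac12(x_i+y_i)\big)-2\varphi_i(x_i)-2\varphi_i(y_i)<0.$$
Thus $(g_i)$ is a $P$-system, and it has a solution $x$ by Theorem 3.4. By convexity,
$$g_i(x,z)\le f_i(x,z,p)+\varphi_i(z)-\varphi_i(x_i),$$
so $x$ solves $(\mathrm{SP})_\varphi$ at $p$.

Let $x^n$ be an $\epsilon_n$-solution at $p^n$, where $\epsilon_n\to0$ and $p^n\to p$. We show that $x^n\to x$. Applied to constant sequences, this also proves uniqueness.

Suppose not. After passing to a subsequence, each $\|x_i^n-x_i\|$ converges, and the set $J$ of indices for which the limit is positive is nonempty. For $i\in J$, choose $u_i^n\in\Gamma_i(p^n)$ with $u_i^n\to x_i$. For $i\notin J$, put $u_i^n=x_i^n$. Then $u^n\to x$, and for large $n$ the points $u^n$ and $x^n$ differ exactly in the coordinates in $J$.

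By the $P_0$ property at $p^n$, after passing to a further subsequence there is a fixed $i\in J$ such that
$$f_i(u^n,x_i^n,p^n)\le-f_i(x^n,u_i^n,p^n)\le\epsilon_n+\varphi_i(u_i^n)-\varphi_i(x_i^n). \tag{4.2}$$
The second inequality holds because $u_i^n\in\Gamma_i(p^n)$.

Put $h(z)=f_i(x,z,p)+\varphi_i(z)-\varphi_i(x_i)$. By (4.2) and (C2), $\limsup h(x_i^n)\le0$. By admissibility, there are $v^n\in\Gamma_i(p)$ with $\|v^n-x_i^n\|\to0$. Since $h$ is Lipschitz, $\limsup h(v^n)\le0$.

Now $h\ge0$ on $\Gamma_i(p)$, and $f_i(x,\cdot,p)$ is convex and vanishes at $x_i$. Hence
$$0\le h\big(\tfrac12(v^n+x_i)\big)\le\tfrac12h(v^n)-\Big[\tfrac12\varphi_i(v^n)+\tfrac12\varphi_i(x_i)-\varphi_i\big(\tfrac12(v^n+x_i)\big)\Big].$$
The bracket is nonnegative, so it tends to zero. Local uniform convexity gives $v^n\to x_i$. Then $x_i^n\to x_i$, contradicting $i\in J$. ∎

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, fix admissible constraints.*

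(i) *For every $\varphi\in\mathcal C$, including $\varphi=0$, the system $(\mathrm{SP})_\varphi$ has an $\epsilon$-solution at every $p$, for every $\epsilon>0$.*

(ii) *If $\Lambda$ is $\sigma$-compact, then the set of $\varphi\in\mathcal C$ for which $(\mathrm{SP})_\varphi$ is L-P well-posed is a dense $G_\delta$ subset of $\mathcal C$.*

*Proof.* (i) Choose $\psi\in\mathcal C_{\rm luc}$ with $\|\psi-\varphi\|\le\epsilon/2$. The solution of $(\mathrm{SP})_\psi$ at $p$ is an $\epsilon$-solution of $(\mathrm{SP})_\varphi$.

(ii) By (4.1), the sets
$$O_k=\{(\varphi,p):\operatorname{diam}\Omega_p^\varphi(\epsilon)<1/k\ \text{ for some }\epsilon>0\}$$
are open in $\mathcal C\times\Lambda$. Write $\Lambda=\bigcup_m\Lambda_m$ with each $\Lambda_m$ compact. Then the sets
$$G_{k,m}=\{\varphi\in\mathcal C:\{\varphi\}\times\Lambda_m\subseteq O_k\}$$
are open. By (i) and Lemma 4.2, their intersection is exactly the set of $\varphi$ for which the system is L-P well-posed. By Theorem 4.3, it contains the dense set $\mathcal C_{\rm luc}$. ∎

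For variational inequalities, the $P_0$ property is also necessary.

**Theorem 4.5.** *Let $H_1,\dots,H_N$ be nonempty weakly compact convex subsets of Banach spaces, let $\Lambda$ be a $\sigma$-compact metric space, and let $F_i:H\times\Lambda\to X_i^*$ be norm continuous. Put $f_i(x,z,p)=\langle F_i(x,p),z-x_i\rangle$. The following are equivalent.*

(a) *For each $p$, the map $F(\cdot,p)$ defines a $P_0$-system on $H$.*

(b) *For all admissible constraints and all $\varphi\in\mathcal C_{\rm luc}$, the system $(\mathrm{SP})_\varphi$ is L-P well-posed.*

(c) *For all admissible constraints, $(\mathrm{SP})_\varphi$ is L-P well-posed for all $\varphi$ in a dense $G_\delta$ subset of $\mathcal C$.*

(d) *For $\Gamma_i\equiv H_i$ and each $p$, the set of $\varphi$ for which $(\mathrm{SP})_\varphi$ has at most one solution at $p$ is dense in $\mathcal C$.*

*Proof.* Conditions (C1) and (C2) hold because $H$ is bounded. So (a) implies (b) and (c), by Theorems 4.3 and 4.4. Each of (b) and (c) implies (d).

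Suppose that (a) fails at some $p$, which we omit from the notation. Then there are $x\ne y$ such that $a_i(x,y)<0$ whenever $x_i\ne y_i$. Put
$$q_i=\tfrac12\big(F_i(x)+F_i(y)\big),\qquad b_i=\tfrac12\big(F_i(x)-F_i(y)\big).$$
There is $c>0$ such that $\langle b_i,y_i-x_i\rangle\ge c\|y_i-x_i\|$ for all $i$. Let $L=c+\max_i\|b_i\|$, and define $\varphi\in\mathcal C$ by
$$\varphi_i(z)=-\langle q_i,z\rangle+L\operatorname{dist}(z,[x_i,y_i]).$$

For $z\in H_i$, let $s$ be a nearest point to $z$ in $[x_i,y_i]$. Then
$$\begin{aligned}\langle F_i(x),z-x_i\rangle+\varphi_i(z)-\varphi_i(x_i)&=\langle b_i,z-x_i\rangle+L\|z-s\|\\&\ge c\|s-x_i\|+c\|z-s\|\ \ge\ c\|z-x_i\|.\end{aligned}$$
In the same way,
$$\langle F_i(y),z-y_i\rangle+\varphi_i(z)-\varphi_i(y_i)\ge c\|z-y_i\|.$$
Hence both $x$ and $y$ solve $(\mathrm{SP})_\psi$ at $p$ for every $\psi\in\mathcal C$ with $\|\psi-\varphi\|<c$. So (d) fails. ∎

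Condition (d) asserts only uniqueness, yet it implies existence and norm convergence of approximate solutions for generic $\varphi$, at all parameters simultaneously. The next example shows that the convex perturbations cannot be omitted or replaced by linear ones.

**Example 4.6.** Let $H_1=H_3=[0,1]$, and let $H_2$ be the closed unit ball of $\ell^2$, with unit vectors $\mathbf u_k$. Take $\Gamma_i\equiv H_i$ and $\varphi=0$. Put
$$d_k(t)=\min\{1,\ 1/k+|kt-1|\},\qquad F(t,h,s)=\big(t+1,\ (d_k(t)h_k)_{k\ge1},\ s-\|h\|\big).$$
By dominated convergence, $F$ is norm continuous. If $i$ is the first index at which two profiles $x,y$ differ, then $a_i(x,y)>0$. So $F-p$ defines a $P$-system for every $p\in X^*$, and this system has a unique solution.

Let $|p_1|,\|p_2\|,|p_3|<1/4$. Since $d_k(0)=1$ for all $k$, the solution has $t=0$ and $h=p_2$. Define
$$x^k=\big(1/k,\ p_2+\tfrac12\mathbf u_k,\ s_k\big),$$
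where $s_k$ is the projection of $\|p_2+\frac12\mathbf u_k\|+p_3$ onto $[0,1]$. The first player's inequality holds with error at most $3/k$, and the third player's holds exactly. For the second player,
$$F_2(x^k)-p_2=\big((d_j(1/k)-1)p_{2,j}\big)_{j\ge1}+\frac{\mathbf u_k}{2k}\to0.$$
Thus $(x^k)$ is L-P approximating, but it does not converge. The system is therefore ill-posed for a whole open set of linear perturbations. In particular, in infinite dimensions, uniqueness and boundedness do not imply L-P well-posedness, so [7, Theorem 4.7] needs an additional compactness assumption.

Now take $p=0$. The solution is $0$, while $x^k$ converges weakly to $(0,0,1/2)$, which is not a solution. Moreover, for $y^k=(1/k,\frac12\mathbf u_k,1/4)$ we have
$$f_i(0,y_i^k)\ge0\ \text{ for all } i,\qquad \big(f_i(y^k,0)\big)_{i}\to(0,0,1/16).$$
So (2.3) fails for every choice of positive weights, although Theorem 3.4 applies.

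**Remark 4.7.** For $P_0$-systems that are not Pareto pseudomonotone, we have proved approximate solvability and generic exact solvability. We do not know whether the unperturbed system always has an exact solution under (C1) and (C2). The induction in Theorem 3.4 also leaves open the case of infinitely many players.

## REFERENCES

1. Q. H. Ansari and Z. Khan, Relatively $B$-pseudomonotone variational inequalities over product of sets, *J. Inequal. Pure Appl. Math.*, **4** (2003), Article 6.
2. Q. H. Ansari and J. C. Yao, A fixed point theorem and its applications to a system of variational inequalities, *Bull. Austral. Math. Soc.*, **59** (1999), 433–442.
3. M. Bianchi and S. Schaible, Generalized monotone bifunctions and equilibrium problems, *J. Optim. Theory Appl.*, **90** (1996), 31–43.
4. E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Stud.*, **63** (1994), 123–145.
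5. H. Brézis, L. Nirenberg and G. Stampacchia, A remark on Ky Fan's minimax principle, *Boll. Un. Mat. Ital.*, **6** (1972), 293–300.
6. F. E. Browder, Nonlinear monotone operators and convex sets in Banach spaces, *Bull. Amer. Math. Soc.*, **71** (1965), 780–785.
7. J. W. Chen and Y. C. Liou, Systems of parametric strong quasi-equilibrium problems: existence and well-posedness aspects, *Taiwanese J. Math.*, **18** (2014), 337–355.
8. R. W. Cottle, J. S. Pang and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.*, **114/115** (1989), 231–249.
9. R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, *J. Funct. Anal.*, **111** (1993), 197–212.
10. F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.*, **37** (1999), 1150–1161.
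11. F. Facchinei and J. S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.
12. D. Gale and A. Mas-Colell, An equilibrium existence theorem for a general model without ordered preferences, *J. Math. Econom.*, **2** (1975), 9–15.
13. D. Gale and H. Nikaidô, The Jacobian matrix and global univalence of mappings, *Math. Ann.*, **159** (1965), 81–93.
14. P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Math.*, **115** (1966), 271–310.
15. R. Hu, Y. P. Fang, N. J. Huang and M. M. Wong, Well-posedness of systems of equilibrium problems, *Taiwanese J. Math.*, **14** (2010), 2435–2446.
16. A. D. Ioffe and A. J. Zaslavski, Variational principles and well-posedness in optimization and calculus of variations, *SIAM J. Control Optim.*, **38** (2000), 566–581.
17. S. Kakutani, Topological properties of the unit sphere of a Hilbert space, *Proc. Imp. Acad. Tokyo*, **19** (1943), 269–271.
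18. W. A. Kirk and Y. Sternfeld, The fixed point property for nonexpansive mappings in certain product spaces, *Houston J. Math.*, **10** (1984), 207–214.
19. I. V. Konnov, Relatively monotone variational inequalities over product sets, *Oper. Res. Lett.*, **28** (2001), 21–26.
20. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.*, **29** (1962), 341–346.
21. J. J. Moré, Coercivity conditions in nonlinear complementarity problems, *SIAM Rev.*, **16** (1974), 1–16.
22. J. S. Pang, Asymmetric variational inequality problems over product sets: applications and iterative methods, *Math. Programming*, **31** (1985), 206–219.
23. J. W. Peng and S. Y. Wu, The generalized Tykhonov well-posedness for system of vector quasi-equilibrium problems, *Optim. Lett.*, **4** (2010), 501–512.
24. S. L. Troyanski, On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, *Studia Math.*, **37** (1971), 173–180.
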